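# Overfitting on the Edge of Stability: The Sample Complexity of Line Search and Polyak Steps

Claude

*Autonomous unpublished manuscript*

## Abstract

On $\beta$-smooth convex losses, full-batch gradient descent (GD) with a fixed step size below $2/\beta$ learns from polynomially many samples in every dimension. When $\beta$ is unknown, the step is usually chosen from the data, by backtracking line search or by Polyak's rule. These rules match the training guarantee of tuned GD. We show that they do not match its generalization guarantee, and we determine their exact rate.

On realizable, smooth, Lipschitz convex problems with $n$ samples, tuned GD has population risk $O(1/n)$. The worst-case risk of Polyak's rule is $\Theta(1/\log n)$, even if an oracle chooses when to stop and how to average the iterates. The same holds for backtracking whenever its initial step exceeds $2/\beta$, and this threshold is sharp. Accuracy $\varepsilon$ therefore costs $\exp(\Theta(1/\varepsilon))$ samples. The lower bounds hold for every sample, in dimension $O(n\log n)$. We also give lower bounds for normalized GD and exact line search. The main construction turns the oscillation and drift of the Edge of Stability, as analyzed by Arora, Li and Panigrahi (2022), into a mechanism for memorizing the sample.

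## 1 Introduction

The standard explanation of why GD generalizes on convex problems rests on one fact. If the loss is convex and $\beta$-smooth, a gradient step of size $\gamma\le 2/\beta$ is nonexpansive. Changing one example then changes the trajectory only slightly, which gives generalization bounds independent of the dimension (Hardt et al., 2016). Some argument of this kind is needed, because in high dimension an arbitrary minimizer of the training loss can have constant population risk (Shalev-Shwartz et al., 2010; Feldman, 2016).

The explanation assumes that the steps are fixed in advance using $\beta$. The classical step-size rules are designed to remove this assumption. Backtracking (Armijo, 1966) and Polyak's rule (Polyak, 1969) reach training error $O(1/t)$ without knowing $\beta$, and they gain speed by exceeding $2/\beta$ where the training loss looks flat. They move along the same directions as GD and use neither momentum nor a preconditioner. This leaves a basic question:

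> Does GD still learn smooth convex problems from polynomially many samples, in every dimension, when its step size is chosen by line search or by Polyak's rule?

The question belongs to the program of identifying which standard algorithms generalize in stochastic convex optimization (see Livni, 2024). To our knowledge, neither a dimension-free upper bound nor a lower bound was known for these rules on general smooth convex losses. A negative answer should not depend on a poor stopping time, so we use the following benchmark.

**Definition 1.1 (Oracle risk).** The *oracle risk* of a run $w_0,w_1,\dots$ is the infimum of the population risk over the convex hull of its iterates.

A lower bound on the oracle risk applies to every stopping rule and every averaging scheme, including those that know the distribution.

### 1.1 A Provable Mechanism for Overfitting: Undetected Instability

Arora, Li and Panigrahi (2022) identified an adaptive step size as a cause of the Edge of Stability (EoS). In their analysis of normalized GD, the effective step grows until it crosses the stability threshold. The update then acts like a power iteration, amplifying a small component into a sustained oscillation. The oscillation in turn moves the iterate along the set of minimizers, covering a constant distance in $\eta^{-2}$ steps of length $\eta$. In their setting this drift reduces sharpness.

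We let the amplified component be the sampling noise, and we let the drift lead to a minimizer that fits only the sample. The oscillation is kept small compared with the gradient of the rest of the problem. The step-size rule sees steady progress and keeps taking long steps.

**Our Contribution:** For $\beta=1$ we obtain the following worst-case population risks.

| Step-size rule | Risk with the best stopping time | Reference |
|---|---|---|
| Fixed, tuned | $O(1/n)$ | known, see Section 2 |
| Backtracking from $\Gamma\le2$ | $O((\log n/n)^{1/5})$ | Theorem 4.2 |
| Backtracking from $\Gamma>2$ | $\Theta(1/\log n)$ | Theorem 4.2 |
| Polyak | $\Theta(1/\log n)$ | Theorem 4.3 |
| Normalized GD, $T\gtrsim\log^2n$ steps of length $T^{-1/2}$ | $\Omega(T^{-1/2})$ | Theorem 4.4 |
| Exact line search | $\Theta(1)$ | Proposition 4.5 |

Without early stopping the failure can be complete. Polyak's rule has constant risk at every iterate after $O(\log n)$ steps. So do the last and the average iterate of normalized GD.

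**Novelty of Our Analysis:** Known constructions that steer GD to a bad minimizer use kinks, at which an arbitrarily small signal selects a subgradient of constant size. Smoothness rules this out. We replace the kink by $O(\log n)$ unstable steps.

The drift in Arora et al. (2022) comes from the variation of the Hessian along a manifold of minimizers, and we need a convex substitute. We build a polyhedral cone such that each overshoot of one face lands the iterate outside the next. It works for every step size above $2$. A monotone potential shows that no later choice of steps can undo the drift.

## 2 Related Works

**Generalization of GD on Smooth Convex Losses:** The stability argument of Hardt et al. (2016) covers predetermined steps of size at most $2/\beta$. In the realizable case, tuned GD has expected risk $O(1/n)$ (Schliserman and Koren, 2022; Nikolakakis et al., 2023). Our upper bounds compare the run with GD on the population risk, as in Amir et al. (2022), and make the comparison uniform over step sequences.

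**Lower Bounds in Stochastic Convex Optimization:** On nonsmooth losses, GD is unstable (Bassily et al., 2020) and can overfit (Amir et al., 2021; Schliserman et al., 2024; Livni, 2024; Burla and Livni, 2026). We borrow three ideas from this literature:

- Bad minimizers are indexed by a code, following Feldman (2016).
- The sample is written into the iterate and then decoded, following Schliserman et al. (2024) and Livni (2024).
- Small displacements accumulate in orthogonal directions, following Bassily et al. (2020).

The closest results for smooth losses concern other algorithms. Attia and Koren (2021) prove that Nesterov's method is exponentially unstable, which by itself is not a lower bound on risk. Schliserman et al. (2025) prove that sharpness-aware methods can overfit realizable smooth problems, by controlling the perturbed points at which those methods evaluate gradients.

**Adaptive Step Sizes:** The training guarantees of line search and Polyak's rule are well developed (Hazan and Kakade, 2019; Fox et al., 2025; Vaswani and Babanezhad, 2025). He et al. (2025) give tight convergence rates for Polyak's rule. Ren et al. (2022) study its statistical behavior in fixed dimension under Łojasiewicz-type conditions.

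**Edge of Stability:** Cohen et al. (2021) documented the phenomenon in neural networks. From Arora et al. (2022) we take the mechanism of Section 1.1, along with the strategy of combining an invariant set with a monotone potential. We do not use their theorems, whose regularity assumptions our losses do not satisfy.

## 3 Warm-up: Oscillation Across a Convex Cone

We first construct the mechanism without any data. For $\sigma>0$ let

$$\psi_\sigma(r)=\int_0^{r}\min\{\max\{s,0\},\sigma\}\,ds .$$

This function equals $0$ for $r\le0$, $r^2/2$ on $[0,\sigma]$, and $\sigma r-\sigma^2/2$ for $r\ge\sigma$.

Let $K$ be a nonempty closed convex set with projection $P_K$. The function $\psi_\sigma(\operatorname{dist}(\cdot,K))$ is the Moreau envelope of $\sigma\operatorname{dist}(\cdot,K)$. It is therefore convex, $1$-smooth and $\sigma$-Lipschitz (Bauschke and Combettes, 2017, Chapter 12). Its gradient vanishes on $K$ and elsewhere equals

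$$\min\{\operatorname{dist}(y,K),\sigma\}\,\frac{y-P_Ky}{\|y-P_Ky\|}. \tag{1}$$

Near $K$, GD on this function is a relaxed projection method (cf. Motzkin and Schoenberg, 1954).

**Definition 3.1 (Admissible window).** An interval $[\Gamma,\Gamma']$ is *admissible* if $2<\Gamma\le\Gamma'<1+(\Gamma-1)^2$. In that case put

$$\rho=(\Gamma'-1)^{-1/2},\quad \bar\rho=\sqrt{1-\rho^2},\quad \lambda=\rho(\Gamma-1),\quad \omega=\min\{1,\rho\Gamma-1\}.$$

Then $0<\rho<1<\lambda$ and $\omega>0$. Every single point $\Gamma=\Gamma'>2$ is admissible.

In $\mathbb R^{J+1}$, with basis $e_0,\dots,e_J$, define

$$v_J=e_J,\qquad v_j=\bar\rho\,e_j-\rho\,v_{j+1}\quad(0\le j<J).$$

Each $v_j$ is a unit vector in the span of $e_j,\dots,e_J$. Let

$$K=\{y:\langle v_j,y\rangle\ge0\text{ for all }j\},\qquad K^*=\operatorname{cone}\{v_0,\dots,v_J\},\qquad \varphi=\psi_\sigma(\operatorname{dist}(\cdot,K)).$$

Given $0<s_1\le\sigma$, we run $y_{j+1}=y_j-\gamma_j\nabla\varphi(y_j)$ from $y_1=(s_1/\rho)v_0$, with steps $\gamma_j\ge0$.

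**Theorem 3.2.** *Let $k=\lceil\log_\lambda(\sigma/s_1)\rceil$. Suppose $j\le J$ and $\gamma_1,\dots,\gamma_{j-1}\in[\Gamma,\Gamma']$, and write $p_j=P_Ky_j$.*

1. *We have $\varphi(y_j)\le\sigma^2/\rho$ and $\|y_j\|^2\le2j\sigma^2/\rho^4$.*
2. *If $j>k$, then $\|\nabla\varphi(y_j)\|\ge\omega\sigma$ and $\|p_j\|^2\ge\bar\rho^2\omega^2\sigma^2(j-k)$.*
3. *Whatever the later steps are, every $y_i$ lies in $K^*$, and $\langle p_j,y_i\rangle\ge\|p_j\|^2$ for all $i\ge j$.*

The loss thus stays of order $\sigma^2$, while the squared displacement along the set of minimizers grows by order $\sigma^2$ per step. The oscillation is governed by the scalar recursion

$$s_{j+1}=\rho\,(\gamma_j\min\{s_j,\sigma\}-s_j). \tag{2}$$

For $s_j\ge\sigma$, this is one-dimensional normalized GD damped by the factor $\rho$.

**Lemma 3.3 (Amplification).** *While the steps lie in $[\Gamma,\Gamma']$,*

$$\min\{\lambda^{j-1}s_1,\ \omega\sigma\}\le s_j\le\sigma/\rho\qquad\text{and}\qquad s_{j+1}\le s_j/\rho .$$

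*Proof.* Note that $\rho(\Gamma'-1)=1/\rho$. If $0<s_j\le\sigma$, then $s_{j+1}=\rho(\gamma_j-1)s_j\in[\lambda s_j,\ s_j/\rho]$. If $\sigma<s_j\le\sigma/\rho$, then $s_{j+1}=\rho(\gamma_j\sigma-s_j)\in[(\rho\Gamma-1)\sigma,\ \sigma/\rho]$. Induction gives all the claims. ∎

**Lemma 3.4 (Drift).** *Under the hypothesis of Theorem 3.2,*

$$y_j=p_j-s_jv_j,\qquad p_j=\frac{\bar\rho}{\rho}\sum_{i=1}^{j}s_ie_{i-1}.$$

*Proof.* For now, define $p_j$ by the displayed sum. We first check that $p_j\in K$. Put $c_i=\langle v_i,p_j\rangle$. Then $c_i=0$ for $i\ge j$, and

$$c_i=(\bar\rho^2/\rho)s_{i+1}-\rho c_{i+1}\qquad(i<j).$$

Since $\rho s_{i+2}\le s_{i+1}$ for $i\le j-2$, downward induction gives $0\le c_i\le(\bar\rho^2/\rho)s_{i+1}$ for all $i<j$. Hence $p_j\in K$.

The identity $y_1=p_1-s_1v_1$ follows from the definition of $v_0$. Suppose $y_j=p_j-s_jv_j$. As $p_j\perp v_j$, the point $p_j$ is the projection of $y_j$ onto the half-space $\{\langle v_j,\cdot\rangle\ge0\}$. This half-space contains $K$, and $p_j\in K$, so $p_j=P_Ky_j$. For $j<J$, (1) and (2) now give

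$$y_{j+1}=p_j+(s_{j+1}/\rho)v_j=p_{j+1}-s_{j+1}v_{j+1}.\qquad∎$$

*Proof of Theorem 3.2.* By Lemma 3.4, $\operatorname{dist}(y_j,K)=s_j$ and $\|y_j\|^2=\|p_j\|^2+s_j^2$. By Lemma 3.3, $s_i\le\sigma/\rho$ for all $i\le j$, and $s_i\ge\omega\sigma$ for $k<i\le j$. This proves parts 1 and 2.

For every $y$, the optimality conditions of the projection give $P_Ky-y\in K^*$. So $y_1$ and all increments $y_{i+1}-y_i$ lie in $K^*$. For any $p\in K$, the potential $\langle p,y_i\rangle$ is therefore nondecreasing in $i$. Taking $p=p_j$ and using $\langle p_j,y_j\rangle=\|p_j\|^2$ proves part 3. ∎

## 4 Main Results

Sections 4.1 and 4.2 fix the algorithms and the class of problems. Sections 4.3 and 4.4 give the tight rates. Section 4.5 treats normalized GD and exact line search.

### 4.1 Preliminary and Notations

A *problem* is a loss $f(w;z)$, with $w\in\mathbb R^d$, together with a distribution of $z$. For an i.i.d. sample $S=(z_1,\dots,z_n)$, let

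$$F(w)=\mathbb E f(w;z),\qquad F_S(w)=\frac1n\sum_{i=1}^nf(w;z_i).$$

All our algorithms have the form

$$w_0=0,\qquad w_{t+1}=w_t-\gamma_tg_t,\qquad g_t=\nabla F_S(w_t), \tag{3}$$

and stay in place once $g_t=0$. They differ only in the choice of $\gamma_t$.

- **Backtracking** has parameters $\Gamma>0$ and $\alpha,\tau\in(0,1)$. The first trial step is any value in $[\gamma_{t-1},\Gamma]$, where $\gamma_{-1}=\Gamma$. It is multiplied by $\tau$ until $F_S(w_t-\gamma g_t)\le F_S(w_t)-\alpha\gamma\|g_t\|^2$. This includes resetting to $\Gamma$, reusing the last step, and enlarging the last step up to $\Gamma$.
- **Polyak's rule** is $\gamma_t=(F_S(w_t)-\min F_S)/\|g_t\|^2$.
- **Normalized GD** is $\gamma_t=\eta/\|g_t\|$.
- **Exact line search** takes any minimizer of $\gamma\mapsto F_S(w_t-\gamma g_t)$ over $\gamma\ge0$.

Matrices carry the Frobenius norm.

### 4.2 Key Assumption on the Loss

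**Assumption 4.1.** Each $f(\cdot;z)$ is nonnegative, convex, $1$-smooth and $1$-Lipschitz. There is a point $w^\star$ with $\|w^\star\|\le1$ and $f(w^\star;z)=0$ for all $z$.

All problems below satisfy this assumption. In particular $\min F=\min F_S=0$, so Polyak's rule is given the exact optimal value. By rescaling, the threshold $2$ below becomes $2/\beta$ for $\beta$-smooth losses.

### 4.3 Results for Backtracking Line Search

**Theorem 4.2.** *Fix $\Gamma,\alpha,\tau$. There are $c,C,n_0>0$, depending only on these parameters, such that the following hold for $n\ge n_0$.*

1. *Let $\Gamma\le2$ and $T=\lceil(n/\log n)^{1/5}\rceil$. On every problem, $F(w_T)\le C(\log n/n)^{1/5}$ with probability at least $1-1/n$.*
2. *Let $\Gamma>2$ and $T=\lfloor\log n/(4\log\Gamma)\rfloor$. On every problem, $F(w_T)\le C/\log n$ with probability at least $1-1/n$.*
3. *Let $\Gamma>2$. There is a problem with $d\le Cn\log n$ on which the oracle risk is at least $c/\log n$ for every sample.*

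The sample complexity thus changes from polynomial to exponential exactly at the stability threshold. On both sides of it, the training loss decreases monotonically at rate $O(1/t)$.

### 4.4 Results for Polyak's Rule

**Theorem 4.3.** *There are absolute constants $c,C,n_0>0$ such that the following hold for $n\ge n_0$.*

1. *On every problem, with probability at least $1-1/n$, the first iterate with $F_S(w_t)\le4/\log n$ has $F(w_t)\le5/\log n$.*
2. *There is a problem with $d\le Cn\log n$ on which, for every sample, the oracle risk is at least $c/\log n$, and $F(w_t)\ge c$ for all $t\ge C\log n$.*

The dimension in both theorems is optimal up to logarithmic factors. The iterates stay in a ball of constant radius (Lemma B.1), where the standard covering argument bounds $|F-F_S|$ by $O(\sqrt{d\log n/n})$. This is $o(1/\log n)$ when $d\le n/\log^4n$.

### 4.5 Results for Normalized GD and Exact Line Search

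With the usual tuning $\eta=T^{-1/2}$, normalized GD finds an iterate with training loss at most $1/(2T)$ (Lemma B.1). Its population risk can be much larger.

**Theorem 4.4.** *There are absolute constants $c,C,n_0>0$ such that, for $n\ge n_0$ and $T\ge C\log^2n$, some problem with $d\le CnT$ has the following property. For every sample, the run $w_0,\dots,w_T$ of normalized GD with $\eta=T^{-1/2}$ has oracle risk at least $c/\sqrt T$. Moreover,*

$$F(w_T)\ge c\qquad\text{and}\qquad F\Big(\frac1T\sum_{t=1}^Tw_t\Big)\ge c .$$

Exact line search fails for a simpler reason. One of its steps can be long enough to do all of the amplification.

**Proposition 4.5.** *For every $n\ge2$ there is a problem with $d=2n+2$ on which, for every sample, all iterates of exact line search have $F(w_t)\ge1/32$.*

## 5 Proof Overview

This section states the two main tools. Complete proofs are in the appendices.

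### 5.1 Hiding the Oscillation in a Learning Problem

The hard instances for Theorems 4.2–4.4 are direct sums

$$f(w;z)=h(w^{\rm vis})+f^{\rm hid}(w^{\rm hid};z).$$

The two blocks interact only through the common step size. The *visible* function $h$ has one or two variables and does not depend on the data. The *hidden* block is supplied by the next proposition, in which all quantities refer to that block alone.

**Proposition 5.1 (Hidden problem).** *Fix an admissible window $[\Gamma,\Gamma']$. There are $c_0>0$, $C_0\ge1$ and $n_0$, depending only on the window, with the following property. Let $n\ge n_0$ and $0<\sigma\le1/16$, let $T\le\sigma^{-2}$ be a positive integer, and put $t_0=C_0\log(n/\sigma)$.*

*There is a problem in dimension $O(nT)$ whose losses are nonnegative, convex, $1$-smooth and $\frac12$-Lipschitz, with a common zero of norm at most $\sigma$. For every sample and every sequence of nonnegative steps, the iterates (3) satisfy:*

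**(a)** *If $t\le T$ and $\gamma_0,\dots,\gamma_{t-1}\in[\Gamma,\Gamma']$, then $\|\nabla F_S(w_t)\|\le\sigma$ and $F_S(w_t)\le C_0\sigma^2$.*

**(b)** *If in addition $t\ge t_0$ and $\Gamma^2\ge6\Gamma'$, then $\|\nabla F_S(w_t)\|\ge2\sigma/3$.*

**(c)** *Suppose $\gamma_0,\dots,\gamma_{T-1}\in[\Gamma,\Gamma']$, and $\|w_t\|\le n$ for all $t\le T'$, where $T'\ge T$. Then for every integer $m\in[t_0,T]$ and every convex combination $\hat w=\sum_{t\le T'}\pi_tw_t$,*

$$F(\hat w)\ge c_0\,\sigma^2m\Big(\sum_{t\ge m}\pi_t\Big)^2 .$$

The first step records the histogram of the sample. The second decodes it and plants a polynomially small multiple of a codeword $\xi_S$. From then on the run is the oscillation of Section 3, multiplied by $\xi_S$. Movement along $\xi_S$ costs nothing on the sampled points and is penalized on all other points.

### 5.2 Analysis for the Lower Bounds

The visible function contains a ramp $\psi_G(\frac12-u)$. Steps of constant size need about $1/G$ iterations to descend it, and until then the risk is of order $G$. We take $G\asymp1/\log n$, so that the amplification finishes first.

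For backtracking, $\sigma$ is a small multiple of $G$. By part (a), the first trial step is accepted throughout the descent. By part (c), the hidden risk reaches order $\sigma^2/G\asymp G$ before the visible risk has fallen. No stopping time avoids both sources of error.

For Polyak's rule we add a second visible coordinate, which oscillates across a valley of slope about $\sqrt G$. This keeps the step in $[12,20]$ and allows $\sigma\asymp\sqrt G$. The hidden risk then reaches a constant. For normalized GD, part (b) shows that the hidden oscillation keeps the step in the window even after the ramp has been descended.

### 5.3 Analysis for the Upper Bounds

No step-size rule can amplify sampling noise faster than the product of the expansion factors of its steps.

**Lemma 5.2.** *Let $n\ge2$ and $1\le T\le n$. With probability at least $1-1/n$, simultaneously for all $t\le T$ and all $\gamma_0,\dots,\gamma_{t-1}\in[0,n]$,*

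$$|F(w_t)-F_S(w_t)|\le C\sqrt{\frac{T\log n}{n}}\,\Big(1+\sum_{s<t}\gamma_s\Big)\prod_{s<t}\max\{1,\gamma_s-1\},$$

*where $C$ is an absolute constant.*

Both rules reach training loss $O(1/\log n)$ while the product is still at most $n^{1/4}$.

## 6 Conclusion

Backtracking and Polyak's rule certify progress on the training loss, but they do not certify stability. On smooth convex problems this difference raises the dimension-free sample complexity from $O(1/\varepsilon)$ to $\exp(\Theta(1/\varepsilon))$. For backtracking, a polynomial guarantee holds if and only if the step is capped at the stability threshold.

These are worst-case results, and the instances depend on $n$. They do not say how often the mechanism occurs on natural data. We do not claim that the exponent $1/5$ in Theorem 4.2 is optimal, and we prove no matching upper bound for normalized GD. Wolfe line search and Barzilai–Borwein steps are not covered. Applying Proposition 5.1 to them would require a visible function that keeps their steps in an admissible window, together with a bound on their iterates.

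## A Omitted Proofs for the Hidden Problem

This appendix proves Proposition 5.1.

Admissibility survives a small rescaling. Fix $\theta\in(0,\frac14]$ such that $[\Gamma/\beta,\Gamma'/\beta]$ is admissible, where $\beta=1+2\theta$. We use the objects of Section 3 for this rescaled window, with $J=T$. Put $\delta=\sigma/n^2$, and take $n_0$ large enough that

$$\delta\le\min\{\theta,1/\Gamma'\}\qquad\text{and}\qquad 2\rho^{-4}\le n^2 .$$

### A.1 Histograms and Codewords

Let $z$ be uniform on $\{1,\dots,2n\}$. We identify a sample with its histogram, an element of

$$\mathcal A=\Big\{A\in\mathbb Z_{\ge0}^{2n}:\ \sum_zA_z=n\Big\}.$$

We have $|\mathcal A|=\binom{3n-1}{n}\le8^n$ and $\sqrt n\le\|A\|\le n$. Write $\hat A=A/\|A\|$.

Distinct histograms are not parallel, so $\|A\|^2\|B\|^2-\langle A,B\rangle^2$ is a positive integer. Hence

$$0\le\langle\hat A,\hat B\rangle\le\sqrt{1-n^{-4}}\le1-\frac1{2n^4}\qquad(A\ne B). \tag{4}$$

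Let $M=17n$. By Hoeffding's inequality, a Hamming ball of radius $M/4$ contains at most a fraction $e^{-M/8}\le8^{-n}$ of $\{0,1\}^M$. A greedy choice therefore gives words $c_A$, one for each $A\in\mathcal A$, at pairwise distance at least $M/4$. In $\mathbb R^{2M}$ define

$$\xi_A=\frac{(c_A,\ \mathbf 1-c_A)}{\sqrt M},\qquad \zeta_A=\xi_A-\frac{3}{4\sqrt M}\mathbf 1 .$$

Each $\xi_A$ is a unit vector with nonnegative entries. Since $\langle\mathbf 1,\xi_B\rangle=\sqrt M$, and $\langle\xi_A,\xi_B\rangle\le\frac34$ for $B\ne A$,

$$\|\zeta_A\|\le1,\qquad\langle\zeta_A,\xi_A\rangle=\tfrac14,\qquad\langle\zeta_A,\xi_B\rangle\le0\quad(B\ne A). \tag{5}$$

### A.2 The Loss

The variable is $w=(a,b,x,W)$, with $a,b\in\mathbb R$, $x\in\mathbb R^{2n}$ and $W\in\mathbb R^{(T+1)\times2M}$. Put $q_A=(1,\,-\delta\hat A,\,\delta\,v_0\xi_A^\top)$, and define the closed convex cones

$$\begin{aligned}
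Q&=\{V:\langle q_A,V\rangle\ge0\text{ for all }A\in\mathcal A\},\\
\mathcal K&=\{W:\text{every column of }W\text{ lies in }K\},\\
\mathcal C_z&=\operatorname{cone}\{v_j\xi_A^\top:\ 0\le j\le T,\ A\in\mathcal A,\ A_z\ge1\}.
\end{aligned}$$

The loss is $f^{\rm hid}=\beta^{-1}(f_1+f_2+f_3+\theta f_4)$, where

$$\begin{aligned}
f_1&=\psi_\sigma(\delta-a-\delta x_z)&&\text{(recorder)},\\
f_2&=\psi_\sigma\big(\operatorname{dist}((b,\delta x,\delta^5W),Q)\big)&&\text{(decoder)},\\
f_3&=\psi_\sigma(\operatorname{dist}(W,\mathcal K))&&\text{(oscillator)},\\
f_4&=\psi_1(\operatorname{dist}(W,\mathcal C_z))&&\text{(penalty)}.
\end{aligned}$$

All four terms are nonnegative and convex, and all vanish at $(\delta,0,0,0)$. The Lipschitz constant is at most $4\sigma+\theta\le\frac12$.

For a displacement $\Delta w$, the sum $f_1+f_2+f_3+\theta f_4$ exceeds its linearization by at most half of

$$(\Delta a+\delta\Delta x_z)^2+(\Delta b)^2+\delta^2\|\Delta x\|^2+(\delta^{10}+1+\theta)\|\Delta W\|^2 .$$

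By Cauchy–Schwarz, this is at most $\max\{1+2\delta^2,\ 1+\theta+\delta^{10}\}\|\Delta w\|^2\le\beta\|\Delta w\|^2$. So the sum is $\beta$-smooth and $f^{\rm hid}$ is $1$-smooth.

GD on $f^{\rm hid}$ is GD on the sum with steps $\tilde\gamma_t=\gamma_t/\beta$. When $\gamma_t$ lies in the window, $\tilde\gamma_t$ lies in the rescaled window, and in particular $2<\tilde\gamma_t\le\Gamma'$. We use repeatedly that a nonnegative smooth function has zero gradient wherever it vanishes.

### A.3 The Trajectory

**The first step.** At $w_0=0$ only $f_1$ is nonzero. Its value is $\delta^2/2$, and its gradient has norm at most $2\delta\le\sigma$. We get

$$w_1=(\tilde\gamma_0\delta,\ 0,\ \chi\hat S,\ 0),\qquad\chi=\tilde\gamma_0\delta^2\|S\|/n\in[\delta^3,\delta].$$

**The second step.** Now $a\ge2\delta$ and $x\ge0$, so $f_1=0$ for every $z$. Also $f_3=f_4=0$.

The argument of the decoder is $V=(0,\delta\chi\hat S,0)$. Its projection onto the half-space $\{\langle q_S,\cdot\rangle\ge0\}$ is $V+\mu q_S$, where

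$$\mu=\frac{\delta^2\chi}{1+2\delta^2}.$$

For $A\ne S$ we have $\langle q_A,q_S\rangle\ge1$. By (4) and $\delta\le1/(16n^2)$,

$$\langle q_A,V+\mu q_S\rangle\ge-\delta^2\chi\Big(1-\frac1{2n^4}\Big)+\delta^2\chi(1-2\delta^2)\ge0 .$$

Thus $V+\mu q_S=P_QV$. The distance from $V$ to $Q$ is $\mu\|q_S\|\le\delta^2\chi\le\sigma$, so $f_2\le\sigma^2/2$ and $\|\nabla f_2\|\le\sigma$. By (1) and the chain rule,

$$w_2=w_1+\tilde\gamma_1\mu\,\big(0,\ 1,\ -\delta^2\hat S,\ \delta^6v_0\xi_S^\top\big).$$

Since $\frac32\delta^2\chi\le\tilde\gamma_1\mu\le\delta\chi$, the components of $w_2$ satisfy

$$a_2\ge2\delta,\qquad b_2\ge\tfrac32\delta^2\chi,\qquad x_2\ge0,\qquad\|x_2\|\le\chi,\qquad W_2=y_1\xi_S^\top .$$

Here $y_1=(s_1/\rho)v_0$, with $s_1=\rho\tilde\gamma_1\mu\delta^6\in[\rho\delta^{11},\sigma]$.

**All later steps.** Consider any point $(a_2,b_2,x_2,y\xi_S^\top)$ with $y\in K^*$ and $\|y\|\le n$.

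- The recorder vanishes, as before.
- The decoder vanishes, because for every $A$,
$$\langle q_A,(b_2,\delta x_2,\delta^5y\xi_S^\top)\rangle\ge\tfrac12\delta^2\chi-\delta^6n\ge\delta^5(\tfrac12-\delta n)\ge0 .$$
- The penalty vanishes at every sampled $z$, because $S_z\ge1$ implies $y\xi_S^\top\in\mathcal C_z$.
- Since $K$ is a cone and $\xi_S\ge0$, we have $P_{\mathcal K}(y\xi_S^\top)=(P_Ky)\xi_S^\top$. So $f_3=\varphi(y)$ and $\nabla_Wf_3=\nabla\varphi(y)\xi_S^\top$.

By induction, as long as the preceding iterates have $\|W\|\le n$,

$$w_t=(a_2,\ b_2,\ x_2,\ y_{t-1}\xi_S^\top)\qquad(t\ge2), \tag{6}$$

where $(y_j)$ is the run of Section 3 with steps $\tilde\gamma_2,\tilde\gamma_3,\dots$. These steps may be arbitrary nonnegative numbers.

### A.4 Proof of Proposition 5.1

As $s_1\ge\rho\delta^{11}$, the integer $k$ of Theorem 3.2 is $O(\log(n/\sigma))$. Choose $C_0\ge1/\rho$ so that $t_0\ge2k+2$.

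**(a)** The cases $t=0,1$ were checked above. While $j\le T$ and the steps lie in the window, Theorem 3.2 gives $\|y_j\|^2\le2T\sigma^2/\rho^4\le n^2$. So (6) holds. The claim follows from $\varphi(y_j)\le\sigma^2/\rho$ and $\|\nabla\varphi\|\le\sigma$.

**(b)** If $\Gamma^2\ge6\Gamma'$, then $\rho\Gamma/\beta\ge\Gamma/\sqrt{\beta\Gamma'}\ge2$, so $\omega=1$. Since $t-1>k$, the gradient norm is at least $\sigma/\beta\ge2\sigma/3$.

**(c)** By hypothesis, (6) holds up to time $T'$. Set $y_{-1}=y_0=0$. The $W$-component of $\hat w$ is $\hat y\xi_S^\top$, where $\hat y=\sum_t\pi_ty_{t-1}$.

Let $\Pi=\sum_{t\ge m}\pi_t$ and $p=p_{m-1}/\|p_{m-1}\|\in K$. All the $y_j$ lie in $K^*$, so $\langle p,y_j\rangle\ge0$. Theorem 3.2 and $m-1-k\ge m/2$ give

$$\langle p,\hat y\rangle\ge\Pi\|p_{m-1}\|\ge\Pi\,\bar\rho\,\omega\,\sigma\sqrt{m/2}.$$

At least half of the values $z$ have $S_z=0$. For such a $z$, every generator $v_j\xi_A^\top$ of $\mathcal C_z$ has $A\ne S$. By (5), the matrix $p\zeta_S^\top$ has norm at most $1$ and has nonpositive inner product with every element of $\mathcal C_z$. Therefore

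$$\operatorname{dist}(\hat y\xi_S^\top,\mathcal C_z)\ge\langle p\zeta_S^\top,\hat y\xi_S^\top\rangle=\tfrac14\langle p,\hat y\rangle\ge\tfrac14\Pi\bar\rho\omega\sigma\sqrt{m/2}.$$

The last quantity is at most $1$, because $\sigma^2m\le1$. It follows that

$$F(\hat w)\ge\frac{\theta}{2\beta}\,\psi_1\Big(\tfrac14\Pi\bar\rho\omega\sigma\sqrt{m/2}\Big)=\frac{\theta\bar\rho^2\omega^2}{128\beta}\,\sigma^2m\,\Pi^2 .\qquad∎$$

## B Omitted Proofs for the Lower Bounds

### B.1 Two Preliminary Lemmas

The first lemma collects classical estimates (see Nesterov, 2004; Hazan and Kakade, 2019).

**Lemma B.1.** *Under Assumption 4.1, the following hold for every sample.*

1. *Backtracking satisfies $\|w_t-w^\star\|^2\le R^2$ and, for $t\ge1$, $F_S(w_t)\le R^2/(2\gamma_{\min}t)$. Here $R^2=1+\Gamma/(2\alpha)$ and $\gamma_{\min}=\min\{\Gamma,2\tau(1-\alpha)\}$.*
2. *Polyak's rule satisfies $\|w_t\|\le2$ and $\sum_t\gamma_tF_S(w_t)\le1$. Also $\gamma_t\ge\frac12$ whenever $g_t\ne0$.*
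3. *Normalized GD with $\eta=T^{-1/2}$ satisfies $\|w_t\|\le3$ for $t\le T$, and $\min_{t<T}F_S(w_t)\le1/(2T)$.*

*Proof.* We use the identity

$$\|w_{t+1}-w^\star\|^2=\|w_t-w^\star\|^2-2\gamma_t\langle g_t,w_t-w^\star\rangle+\gamma_t^2\|g_t\|^2. \tag{7}$$

Convexity gives $\langle g_t,w_t-w^\star\rangle\ge F_S(w_t)$. Smoothness gives $F_S(0)\le\frac12$ and $\|g_t\|^2\le2F_S(w_t)$.

For backtracking, every $\gamma\le2(1-\alpha)$ is accepted, so $\gamma_t\ge\gamma_{\min}$ by induction. Acceptance gives $\gamma_t^2\|g_t\|^2\le(\Gamma/\alpha)(F_S(w_t)-F_S(w_{t+1}))$. Sum (7) and use that $F_S(w_t)$ is nonincreasing.

For Polyak's rule, the last term of (7) equals $\gamma_tF_S(w_t)$. The claims follow by summation and from $\|g_t\|^2\le2F_S(w_t)$.

For normalized GD, (7) gives $\|w_t-w^\star\|^2\le2$. If some $g_t$ with $t<T$ vanishes, the second claim is immediate. Otherwise, summing (7) shows that $d_t=\langle g_t,w_t-w^\star\rangle/\|g_t\|\le\eta$ for some $t<T$. Convexity and then smoothness give $F_S(w_t)\le F_S(w^\star+d_tg_t/\|g_t\|)\le\eta^2/2$. ∎

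**Lemma B.2.** *Consider the direct sum of the hidden problem and a function $h\ge\psi_G(\frac12-u)$, where $u$ is a visible coordinate and $G\le\frac14$. Suppose that:*

- *the first $T$ steps of a run lie in the window;*
- *all its iterates have norm at most $B$, where $1\le B\le n$;*
- *$u_t\le\frac18$ for all $t<m$, where $m\in[t_0,T]$ is an integer.*

*Then its oracle risk is at least $\min\{G/8,\ c_0\sigma^2m/(64B^2)\}$.*

*Proof.* Let $\Pi$ be the weight that a convex combination puts on times $t\ge m$. If $\Pi\le1/(8B)$, its $u$-coordinate is at most $\frac14$, so its risk is at least $\psi_G(\frac14)\ge G/8$. Otherwise apply Proposition 5.1(c). ∎

In the next three proofs, $n$ is sufficiently large. Each visible function is convex, nonnegative, $1$-smooth and $\frac12$-Lipschitz, with a zero of norm at most $\frac34$. The direct sum therefore satisfies Assumption 4.1. In each case $\sigma\le1/16$ and $T\sigma^2\le1$.

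### B.2 Proof of Theorem 4.2(3)

Use the window $[\Gamma,\Gamma]$. Choose $\kappa\in(0,1]$ with $\Gamma-C_0\kappa^2\ge\alpha\Gamma(1+\kappa^2)$, and set

$$T=\lceil2C_0\log n\rceil,\qquad G=\frac1{8\Gamma T},\qquad\sigma=\kappa G,\qquad h(u)=\psi_G(\tfrac12-u).$$

Since $\sigma\ge1/n$, we have $T\ge t_0$.

We claim that $\gamma_t=\Gamma$ for all $t<T$. Suppose this holds before time $t$. Then the first trial step is $\Gamma$, and it moves $u$ from $t\Gamma G$ to $(t+1)\Gamma G\le\frac18$. The function $h$ is linear in this range, so it decreases by $\Gamma G^2$.

Proposition 5.1(a) applies both to the current point and to the trial point. It shows that the hidden training loss increases by at most $C_0\sigma^2$, and that $\|g_t\|^2\le G^2+\sigma^2$. The total decrease is therefore at least

$$(\Gamma-C_0\kappa^2)G^2\ge\alpha\Gamma\|g_t\|^2 .$$

So the trial step is accepted, which proves the claim.

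Apply Lemma B.2 with $m=T$ and $B=1+R$. Both $G$ and $\sigma^2T$ are of order $1/\log n$. ∎

### B.3 Proof of Theorem 4.3(2)

Use the window $[12,20]$. Set $\kappa^2=1/(200C_0)$ and

$$T=\lceil2C_0\log n\rceil,\qquad G=\frac1{160T},\qquad H=\sqrt{G/20},\qquad\sigma=\kappa H .$$

Again $T\ge t_0$. The visible function is

$$h(u,r)=\psi_G(\tfrac12-u)+\psi_H(|r-8H|).$$

Let $D_t=|r_t-8H|/H$, so that $D_0=8$. We show by induction that $D_t\in[6,10]$ and $\gamma_t\in[12,20]$ for all $t<T$.

Assume that $D_t\in[6,10]$ and that all earlier steps lie in $[12,20]$. Then $0\le u_t\le20Gt\le\frac18$, and both terms of $h$ are in their linear ranges. Put $L_t=20(\frac12-u_t)-\frac12\in[7,9.5]$. By Proposition 5.1(a),

$$\frac{F_S(w_t)}{H^2}=D_t+L_t+\mathrm{err}_t,\qquad\frac{\|g_t\|^2}{H^2}=1+\mathrm{err}'_t,$$

where

$$|\mathrm{err}_t|\le10G+C_0\kappa^2\le0.01,\qquad0\le\mathrm{err}'_t\le20G+\kappa^2\le0.01 .$$

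Hence $|\gamma_t-D_t-L_t|\le\frac12$. This gives $\gamma_t\in[12,20]$ and $D_{t+1}=|\gamma_t-D_t|\in[6,10]$, completing the induction.

Here $\sigma^2T=\kappa^2/3200$ is an absolute constant. Lemma B.2 with $m=T$ and $B=2$ bounds the oracle risk below by $c/\log n$. Proposition 5.1(c), with all the weight on one iterate, gives $F(w_t)\ge c_0\kappa^2/3200$ for every $t\ge T$. ∎

### B.4 Proof of Theorem 4.4

Use the window $[28,60]$, which satisfies $\Gamma^2\ge6\Gamma'$. Set

$$\sigma=G=\eta/40,\qquad h(u)=\psi_G(\tfrac12-u),\qquad m=\lfloor\sqrt T/8\rfloor .$$

If $T\ge C\log^2n$ with $C$ large, then $m\ge C_0\log(40n\sqrt T)=t_0$.

Let $t<T$, and suppose that all earlier steps lie in the window. By Proposition 5.1(a), $\|g_t\|\le\sqrt2\sigma$. If $t<m$, then $u_t\le t\eta\le\frac18$, so $\|g_t\|\ge G=\sigma$. If $t\ge m$, then $\|g_t\|\ge2\sigma/3$ by part (b). In both cases $\gamma_t=40\sigma/\|g_t\|\in[28,60]$. By induction, all $T$ steps lie in the window.

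Lemma B.2 with $B=3$ gives oracle risk $\Omega(T^{-1/2})$. The last iterate and the average both put weight at least $\frac12$ on times $t\ge\lceil T/2\rceil$. By Proposition 5.1(c), their risks are at least $c_0\sigma^2T/8=c_0/12800$. ∎

### B.5 Proof of Proposition 4.5

Let $z$ be uniform on $\{1,\dots,2n\}$. For $w=(u,r,x)\in\mathbb R\times\mathbb R\times\mathbb R^{2n}$ define

$$f(w;z)=\frac14\Big[\psi_1\big(\tfrac12-u-x_z\big)+\psi_1\big(\tfrac1n\langle\mathbf 1,x\rangle-x_z\big)+\psi_1\big(\tfrac1n(\tfrac12-r)\big)\Big].$$

The three linear forms have norms $\sqrt2$, $1$ and $1/n$, and $f$ vanishes at $(\frac12,\frac12,0)$. So Assumption 4.1 holds. Also $F(0)=1/32$.

Write $S$ for the histogram of the sample. The first search ray is $w(\gamma)=\frac\gamma8(1,\ n^{-2},\ S/n)$. On sampled points, the second term vanishes along the whole ray, since its argument is $\gamma(1-S_z)/(8n)$. The first term vanishes for $\gamma\ge4$. The third vanishes exactly when $\gamma\ge4n^2$.

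Hence $\gamma_0\ge4n^2$ and $F_S(w_1)=0$, and the method stays at $w_1$. At least half of the values $z$ are unsampled, and for them the second argument is at least $n/2\ge1$. Therefore $F(w_1)\ge\frac18\psi_1(1)=\frac1{16}$. ∎

## C Omitted Proofs for the Upper Bounds

### C.1 Proof of Lemma 5.2

Run GD on the population risk $F$ from $0$, for at most $T$ steps, with every possible sequence of steps from the grid $\{0,n^{-2},2n^{-2},\dots,n\}$. This produces at most $N=(T+1)(n^3+1)^T$ points, none of which depends on the sample.

At any such point $\bar w$, we have $\|\nabla f(\bar w;z)\|\le1$ and $0\le f(\bar w;z)\le1+\|\bar w\|$. The variable $\|\nabla F_S(\bar w)-\nabla F(\bar w)\|$ has mean at most $n^{-1/2}$, and it changes by at most $2/n$ when one example changes. Apply McDiarmid's inequality to it and Hoeffding's inequality to $F_S(\bar w)$. By a union bound, with probability at least $1-1/n$, all these points satisfy

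$$\|\nabla F_S(\bar w)-\nabla F(\bar w)\|\le\Delta,\qquad|F_S(\bar w)-F(\bar w)|\le\Delta(1+\|\bar w\|),$$

where

$$\Delta=n^{-1/2}+\sqrt{2\log(3Nn)/n}=O\big(\sqrt{T\log n/n}\big).$$

On this event, take any steps $\gamma_s\in[0,n]$. Round them down to the grid, and let $(\bar w_s)$ be the corresponding population run. Write

$$\Sigma_t=\sum_{s<t}\gamma_s,\qquad E_t=\prod_{s<t}\max\{1,\gamma_s-1\}.$$

For any $w,w'$, put $D=\nabla F_S(w)-\nabla F_S(w')$. Cocoercivity gives

$$\|w-w'-\gamma D\|^2\le\|w-w'\|^2+\gamma(\gamma-2)\|D\|^2 .$$

Since $\|D\|\le\|w-w'\|$, the map $I-\gamma\nabla F_S$ is $\max\{1,\gamma-1\}$-Lipschitz. Consequently

$$\|w_{s+1}-\bar w_{s+1}\|\le\max\{1,\gamma_s-1\}\|w_s-\bar w_s\|+\gamma_s\Delta+n^{-2}.$$

As $tn^{-2}\le\Delta$, this gives $\|w_t-\bar w_t\|\le E_t(1+\Sigma_t)\Delta$. Finally, $\|\bar w_t\|\le\Sigma_t$ and $F-F_S$ is $2$-Lipschitz. Therefore

$$|F(w_t)-F_S(w_t)|\le3E_t(1+\Sigma_t)\Delta .\qquad∎$$

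### C.2 Proof of Theorem 4.2(1) and (2)

By Lemma B.1, $F_S(w_T)=O(1/T)$.

If $\Gamma\le2$, then $E_T=1$. Lemma 5.2 bounds $F(w_T)-F_S(w_T)$ by $O(T^{3/2}\sqrt{\log n/n})$. For the stated $T$, both terms are $O((\log n/n)^{1/5})$.

If $\Gamma>2$, the stated $T$ gives $E_T\le\Gamma^T\le n^{1/4}$. The gap is then $O(n^{-1/4}\log^2n)=o(1/\log n)$. ∎

### C.3 Proof of Theorem 4.3(1)

Suppose $F_S(w_s)>4/\log n$ for all $s<t$. Lemma B.1 gives $t/2\le\Sigma_t\le\frac14\log n$. So the first iterate $w_t$ with $F_S(w_t)\le4/\log n$ exists, and it satisfies

$$t\le\tfrac12\log n,\qquad E_t\le e^{\Sigma_t}\le n^{1/4}.$$

Lemma 5.2 with $T=\lceil\frac12\log n\rceil$ gives

$$F(w_t)\le\frac4{\log n}+O(n^{-1/4}\log^2n)\le\frac5{\log n}$$

for large $n$. ∎
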